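# The Limits of Sorting in Distributionally Robust Listwise Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2026) protect the Plackett–Luce (PL) loss against an unreliable ranking of $K$ responses by maximizing it over a total-variation (TV) ball, and they solve this maximization by sorting the model scores. We study how far that result extends. Call a score-independent ambiguity set *sortable* if a worst-case label distribution can be chosen from the order of the scores alone. We first give a sortable alternative to TV. For the ground metric that records the largest disagreement between top-$k$ sets, the Wasserstein-robust PL loss can be evaluated exactly in $O(K\log K)$ time at every radius. We then prove that this example is extremal. If a relabeling-invariant metric has a sortable Wasserstein ball at some positive radius not exceeding its minimum distance, then its diameter is at most $\lfloor K/2\rfloor$ times that distance, and our metric attains equality. We also prove a lower bound for every sortable set that contains the observed label. If the set allows any one adjacent swap with probability $\rho$, its robust loss must charge $\rho$ times the sum of the loss increases over all harmful adjacent swaps. This bound is attained for $\rho\le1/2$. For scores in a fixed bounded range, the largest robust correction can therefore be reduced from order $\rho K$ under TV to order $\rho\log K$, and no such sortable set does better.

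## 1 Introduction

Preference data for language-model alignment often rank several responses to the same prompt. The PL likelihood (Plackett, 1975; Xia et al., 2008) turns such a ranking into a training loss and extends the pairwise objective of Rafailov et al. (2023). Because the ranking may contain mistakes, Wu et al. (2026) train against the worst label distribution in a TV ball around it. Their central structural result is that the adversary only needs to sort the current scores.

A TV ball measures how often a label is wrong, but not how wrong it is. To cover a swap of two nearly tied responses with probability $\rho$, it must also cover a complete reversal with probability $\rho$. Wu et al. list richer ambiguity sets as a direction for future work.

This paper asks how much richer an ambiguity set can be while its adversary remains determined by the order of the scores. The question concerns sets of *distributions* over rankings. An adversary may trade a frequent small error for a rare large one, and the better choice will usually depend on score magnitudes. We identify a graded metric for which it never does. We also prove exact limits on constructions of this kind.

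### 1.1 Contributions

- **A rigidity theorem for the PL loss.** If a sortable set contains the point mass at a ranking, then its worst-case label is almost surely at least as harmful as that ranking at every PL stage (Theorem 1). The corresponding statement for a linear ranking loss is false.

- **An exact Wasserstein-robust PL loss.** For the *overlap metric*, the worst-case distribution mixes two rankings. Each is computed with one sort and one heap pass, at any radius (Theorem 2).

- **The least pessimistic sortable loss.** For $\rho\le1/2$, we find the pointwise smallest robust loss among sortable sets that contain the observed label and cover each adjacent swap at rate $\rho$ (Theorem 3). For a fixed score range, its largest correction is $\Theta(\rho\log K)$.

- **An exact limit on ground metrics.** Among relabeling-invariant metrics with a sortable ball of radius at most the minimum distance, the largest ratio of diameter to minimum distance is exactly $\lfloor K/2\rfloor$ (Theorem 4). The best distortion with which such a metric approximates Kendall's distance lies between $K-1$ and $2(K-1)$.

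### 1.2 Relation to Prior Robust and Greedy Optimization

The closest work is Wu et al. (2026), whose TV ball is the Wasserstein ball of the discrete metric. Other robust alignment methods perturb pairwise preference probabilities (Li et al., 2026) or the distribution of training examples (Xu et al., 2025; Jian and Yang, 2026).

The closest mathematical results concern greedy optimization. Sets of rankings that have a dominant element for every order of the candidates are flag matroids (Gale, 1968; Gelfand and Serganova, 1987; Borovik et al., 2003). For linear objectives over convex sets, the corresponding theory is that of submodular base polytopes (Edmonds, 1970). The first theory does not treat budgets on distributions, and the second constrains only expected position vectors. Our lower bounds need almost-sure conclusions, which we derive from the logarithms in the PL loss. Table 1 summarizes the comparison with TV, and Appendix A gives further attributions.

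**Table 1.** Sortable robustness for $0<\rho\le1$, scores in $[0,R]$, and minimum ground distance one. Here $H_n=\sum_{k=1}^n1/k$.

| Aspect | TV (Wu et al., 2026) | Overlap (this paper) | Limit (this paper) |
|---|---|---|---|
| Evaluation time | $O(K\log K)$ | $O(K\log K)$ | |
| Diameter of ground metric | $1$ | $\lfloor K/2\rfloor$ | $\le\lfloor K/2\rfloor$ |
| Largest robust correction | $\ge\rho R\lfloor K/2\rfloor$ | $\le\rho(e^R-1)H_{K-1}$ | $\ge\frac\rho2(1-e^{-R})H_{K-1}$ |

*Note.* The diameter limit is for relabeling-invariant metrics with a sortable ball. The correction limit is for sortable sets that contain the observed label and cover each adjacent swap at rate $\rho$.

## 2 Background: From the PL Loss to the TV Correction

Fix $K\ge2$ candidates. A ranking $\sigma\in\mathfrak S_K$ places candidate $\sigma_i$ at rank $i$. Its *tail* $T_k(\sigma)$ is the set of its last $k$ candidates, with $T_0(\sigma)=\emptyset$. Given scores $g\in\mathbb R^K$, write $w_i=e^{g_i}$ and $w(S)=\sum_{i\in S}w_i$. The PL loss is

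$$
\ell(g,\sigma)=\sum_{k=1}^K\log w(T_k(\sigma))-\sum_{i=1}^K g_i. \tag{1}
$$

Adding a constant to all scores leaves the loss unchanged. A ranking maximizes (1) exactly when each of its tails has the largest weight among sets of that size, that is, when it lists the scores in ascending order.

Let $\sigma^\star$ be the observed ranking. For $\rho\in[0,1]$, the TV ball around it is

$$
\mathcal U_{\rm TV}(\rho)=(1-\rho)\delta_{\sigma^\star}+\rho\,\Delta(\mathfrak S_K),
$$

where $\Delta(\cdot)$ denotes the set of probability distributions. Its worst-case distribution puts mass $\rho$ on an ascending ranking (Wu et al., 2026, Lemma 1 and Theorem 1).

More generally, a metric $d$ on $\mathfrak S_K$ gives the Wasserstein ball

$$
\mathcal W_d(\rho)=\{P\in\Delta(\mathfrak S_K):\ \mathbb E_{\tau\sim P}\,d(\sigma^\star,\tau)\le\rho\}.
$$

We call $d$ *invariant* if renaming the candidates does not affect it, so that $d(\eta\sigma,\eta\tau)=d(\sigma,\tau)$ for every permutation $\eta$. Its smallest positive value is $d_{\min}$, and its largest value is $\operatorname{diam}(d)$.

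## 3 Sortable Ambiguity Sets

An *ambiguity set* is a nonempty compact set $\mathcal U\subseteq\Delta(\mathfrak S_K)$ that does not depend on the scores. Its robust loss is

$$
\ell_{\mathcal U}(g)=\max_{P\in\mathcal U}\mathbb E_{\tau\sim P}\,\ell(g,\tau).
$$

Fix a score range $R>0$. For each ranking $\pi$, let

$$
C_\pi=\{g\in[0,R]^K:\ g_{\pi_1}\le\cdots\le g_{\pi_K}\}.
$$

**Definition 1 (Sortability).** The set $\mathcal U$ is *sortable* if, for every $\pi$, a single distribution $P_\pi\in\mathcal U$ attains $\ell_{\mathcal U}(g)$ at every $g\in C_\pi$.

Thus a worst case can be chosen using only comparisons between scores. Our lower bounds hold for every $R>0$, however small. Our constructions are valid for all real scores.

**Definition 2 (Dominance).** A ranking $\tau$ *$\pi$-dominates* $\sigma$ if

$$
|T_k(\tau)\cap A|\ge|T_k(\sigma)\cap A|
$$

for every $k$ and every tail $A$ of $\pi$. A nonempty set of rankings is a *flag matroid* if, for every $\pi$, one of its members $\pi$-dominates all its members.

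For $g\in C_\pi$, each level set $A_t=\{i:w_i>t\}$ is a tail of $\pi$, and

$$
w(S)=\int_0^\infty|S\cap A_t|\,dt. \tag{2}
$$

Dominance therefore implies $w(T_k(\tau))\ge w(T_k(\sigma))$ for every $k$. Sortability concerns only the expected sum of the stages in (1), but it turns out to constrain the distribution of each stage.

**Lemma 1 (Stagewise invariance).** Let $\mathcal U$ be sortable. Fix $A\subseteq[K]$ and $k$. The distribution of $|T_k(\tau)\cap A|$ under $\tau\sim P_\pi$ is the same for all $\pi$ that have $A$ as a tail.

In particular, for a set $S$ of size $k$, we may define

$$
m(S)=P_\pi\big(T_k(\tau)=S\big)
$$

using any $\pi$ with tail $S$.

**Theorem 1 (Rigidity).** Let $\mathcal U$ be sortable. For every $\pi$, every tail $A$ of $\pi$, and every set $S$ of size $k$,

$$
P_\pi\big(|T_k(\tau)\cap A|\ge|S\cap A|\big)\ge m(S). \tag{3}
$$

Consequently, if $\delta_\sigma\in\mathcal U$, then every atom of $P_\pi$ $\pi$-dominates $\sigma$.

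**Corollary 1 (Restricted contamination).** For nonempty $\mathcal A\subseteq\mathfrak S_K$ and $0<\rho\le1$, the set $(1-\rho)\delta_{\sigma^\star}+\rho\Delta(\mathcal A)$ is sortable if and only if $\mathcal A$ is a flag matroid.

The proofs are in Appendix B. Corollary 1 is the PL counterpart of the classical greedy characterization. Section 5 needs the full distributional statement.

**Remark 1 (Comparison with linear losses).** Take $K=3$, the loss $\sum_i i\,g_{\sigma_i}$, and the convex hull of $\delta_{123}$, $\delta_{213}$, $\delta_{132}$ and $\frac12(\delta_{123}+\delta_{321})$. Relative to $123$, these distributions increase the loss by $0$, $x$, $y$ and $x+y$, where $x=g_1-g_2$ and $y=g_2-g_3$. The score order determines a maximizer. Yet for $g_1>g_2>g_3$, the maximizer has the atom $123$, which does not dominate $213$. So Theorem 1 fails for this loss.

## 4 Tractable Worst-Case Ranking Beyond TV

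**Definition 3 (Overlap metric).** Let

$$
d_{\rm ov}(\sigma,\tau)=\max_k|T_k(\sigma)\setminus T_k(\tau)|,
$$

and write $\mathcal W_{\rm ov}(\rho)$ for its Wasserstein ball.

Equivalently, $d_{\rm ov}$ is the largest number of candidates in a top-$k$ set of one ranking that are missing from the top-$k$ set of the other. It is an invariant metric with minimum distance $1$ and diameter $\lfloor K/2\rfloor$. Swapping any two candidates costs $1$, and so does moving one candidate to any other rank. Hence $\mathcal W_{\rm ov}(\rho)$ covers, at rate $\rho\le1$, both the near-tie and the top-rank corruptions used by Wu et al.

**Algorithm 1: Worst-case ranking within overlap distance $r$**

*Input:* scores $g$, observed ranking $\sigma^\star$, and an integer $r\ge0$.

1. Sort the candidates by score, fixing an order within ties. Start with an empty min-heap.
2. For $i=1,\dots,K$:
   - Insert $\sigma^\star_i$ into the heap. If the heap now has more than $r$ elements, remove its lowest element.
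   - If an element was removed and has not yet been placed, place it at rank $i$.
   - Otherwise, place the lowest of all unplaced candidates at rank $i$. The heap is not changed by this placement.
3. Return the resulting ranking $\tau^{(r)}$.

**Theorem 2 (Exact overlap-robust loss).** Write $\rho=r+t$, where $r\ge0$ is an integer and $0\le t<1$. For every $g\in\mathbb R^K$,

$$
\ell_{\mathcal W_{\rm ov}(\rho)}(g)=(1-t)\,\ell(g,\tau^{(r)})+t\,\ell(g,\tau^{(r+1)}). \tag{4}
$$

The ball is sortable at every radius, and (4) can be evaluated in $O(K\log K)$ operations. For $g\in[0,R]^K$,

$$
0\le\ell_{\mathcal W_{\rm ov}(\rho)}(g)-\ell(g,\sigma^\star)\le\rho(e^R-1)H_{K-1}. \tag{5}
$$

The proof is in Appendix C. It shows that the optimal tails for the separate stages are nested, and that each further unit of distance yields a diminishing gain.

## 5 Lower-Bound Theory

We first allow arbitrary ambiguity sets and then turn to Wasserstein balls.

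### 5.1 General Ambiguity Sets

Say that $\mathcal U$ *covers $\sigma$ at rate $\rho$* if it contains $(1-\rho)\delta_{\sigma^\star}+\rho\delta_\sigma$. For $1\le k<K$, let $\sigma^{[k]}$ be obtained from $\sigma^\star$ by the adjacent swap that changes its tail of size $k$. Put

$$
\gamma_k(g)=\ell(g,\sigma^{[k]})-\ell(g,\sigma^\star).
$$

An adversary who makes at most one adjacent swap, with probability $\rho$, adds $\rho\max_k\gamma_k(g)_+$ to the loss. Sortability turns this maximum into a sum.

**Theorem 3 (Least sortable losses).** Let $0<\rho\le1$, and let $\mathcal U$ be sortable with $\delta_{\sigma^\star}\in\mathcal U$.

**(a)** If $\mathcal U$ covers every adjacent swap of $\sigma^\star$ at rate $\rho$, then for all $g\in[0,R]^K$,

$$
\ell_{\mathcal U}(g)\ge\ell(g,\sigma^\star)+\rho\sum_{k=1}^{K-1}\gamma_k(g)_+. \tag{6}
$$

For $\rho\le1/2$, one convex set satisfying these hypotheses attains equality at every $g$.

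**(b)** If $\mathcal U\subseteq\mathcal U_{\rm TV}(\rho)$ and $\mathcal U$ covers every swap of two candidates at rate $\rho$, then $\ell_{\mathcal U}\ge\ell_{\mathcal W_{\rm ov}(\rho)}$ on $[0,R]^K$. The set $\mathcal W_{\rm ov}(\rho)$ itself satisfies these hypotheses.

To compare the sizes of the corrections, let

$$
\Gamma(\mathcal U)=\max_{g\in[0,R]^K}\big(\ell_{\mathcal U}(g)-\ell(g,\sigma^\star)\big).
$$

**Corollary 2 (The price of sorting).** Under the hypotheses of Theorem 3(a),

$$
\Gamma(\mathcal U)\ge\tfrac\rho2(1-e^{-R})H_{K-1}.
$$

The overlap ball is within a factor $2e^R$ of this bound, whereas $\Gamma(\mathcal U_{\rm TV}(\rho))\ge\rho R\lfloor K/2\rfloor$.

The proofs are in Appendix D. A single adjacent swap at rate $\rho$ adds at most $\rho R$ to the loss, so the logarithmic growth is caused entirely by sortability.

### 5.2 Wasserstein Ambiguity Sets

**Theorem 4 (Extremal ground metrics).** Let $d$ be an invariant metric. Suppose $\mathcal W_d(\rho)$ is sortable for one radius $\rho>0$. Put $\bar\rho=\max\{\rho,d_{\min}\}$ and $\mathcal B=\{\tau:d(\sigma^\star,\tau)\le\bar\rho\}$. Then:

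**(a)** $\mathcal B$ is a flag matroid. It contains every rearrangement of two or three consecutive ranks of $\sigma^\star$.

**(b)** $\operatorname{diam}(d)\le\lfloor K/2\rfloor\,\bar\rho$.

**(c)** If $\mathcal B$ contains every swap of two candidates, then $d\le\bar\rho\,d_{\rm ov}$ pointwise.

The overlap metric attains equality in (b) for every $K$ and every $0<\rho\le1$.

**Corollary 3 (Distance from Kendall's metric).** Suppose $d$ is invariant and has a sortable ball of radius $0<\rho\le d_{\min}$. Let $d_{\rm Ken}$ count the pairs that two rankings order differently. If $\alpha d\le d_{\rm Ken}\le\beta d$ with $\alpha>0$, then $\beta/\alpha\ge K-1$. Conversely,

$$
d_{\rm ov}\le d_{\rm Ken}\le2(K-1)\,d_{\rm ov}.
$$

The proofs are in Appendix E.

**Remark 2 (Classical metrics and short lists).** For $K\ge3$ and $0<\rho\le d_{\min}$, part (a) excludes the Kendall, footrule, Cayley, Ulam and Hamming metrics. Each assigns more than its minimum distance to some rearrangement of three consecutive ranks. For $K\le3$, part (b) shows that TV is the only invariant choice at these radii, up to scaling. Alternatives first appear at $K=4$.

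## 6 Consequences for Offline Optimization

Consider the offline log-linear model of Wu et al. Up to a common shift, the scores are $g_i=(\theta-\theta_{\rm ref})^\top\psi_i$, where $\|\psi_i\|\le B_\psi$ and both $\theta$ and $\theta_{\rm ref}$ lie in $\Theta=\{\theta:\|\theta\|\le B\}$. Let $R$ bound the score range within every list, uniformly over $\Theta$. Write $J_{\rm nom}$, $J_{\rm TV}$ and $J_{\rm ov}$ for the expected nominal, TV-robust and overlap-robust losses.

**Proposition 1 (Optimization rate and nominal cost).** The objective $J_{\rm ov}$ is convex. With $n$ independent examples, the averaged projected stochastic subgradient iterate $\bar\theta$ satisfies

$$
\mathbb E J_{\rm ov}(\bar\theta)-\min_\Theta J_{\rm ov}\le\frac{4KBB_\psi}{\sqrt n}
$$

and

$$
\mathbb E J_{\rm nom}(\bar\theta)-\min_\Theta J_{\rm nom}\le\frac{4KBB_\psi}{\sqrt n}+\rho(e^R-1)H_{K-1}.
$$

In contrast, for every even $K$ and $0<\rho\le1/2$, there is a one-dimensional instance with $B=B_\psi=R=1$ on which the minimizer of $J_{\rm TV}$ has nominal excess loss at least $\rho^2K/4$.

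The proof is in Appendix F.

## 7 Conclusion

The sorting principle for robust PL extends from TV to a graded Wasserstein metric with no increase in asymptotic evaluation cost. Among invariant metrics that are sortable at small radii, this metric has the widest possible ratio of distances. For bounded scores and adjacent-swap noise, the best sortable correction grows logarithmically with the list length. Both limits follow from the rigidity of the individual PL stages.

**Limitations.** The lower bounds concern exact, order-determined adversaries and score-independent ambiguity sets. They do not exclude approximations or efficient algorithms that use score magnitudes. The factor $2e^R$ in Corollary 2 is large for wide score ranges, although Theorems 2–4 remain valid there. We report no experiments, and the separation from TV is most relevant for long lists.

## Appendix A: Additional Related Work

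Definition 2 uses the Gale order and the maximality definition of a complete flag matroid (Borovik et al., 2003). The metric balls of $d_{\rm ov}$ are Bruhat intervals, which are known to be flag matroids (see Tsukerman and Williams, 2015). Theorem 2 additionally needs concavity of the PL gain in the radius, since its budget holds only in expectation. Ando and Yokoi (2026) use matroid constraints on prefixes for a different task, finding nearby feasible rankings.

The relation between neighboring score orders in the proof of Lemma 1 resembles the compatibility condition for greedy bases used by Berget et al. (2023). Here it is deduced from PL optimality.

Comparing top-$k$ sets across depths goes back at least to the intersection metric of Fagin et al. (2003), which averages normalized disagreements. The unnormalized maximum is known in sorting folklore as a count of bidirectional bubble-sort passes. Our diameter argument adapts the zero–one method for sorting networks, and the odd–even construction in Appendix D is borrowed from transposition sorting (Knuth, 1998). Transport costs on binary labels appear in Shafieezadeh-Abadeh et al. (2015).

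## Appendix B: Full Proof of the Rigidity Theorem

**Proof of Lemma 1.** Let $\pi$ and $\pi'$ differ by swapping adjacent candidates $a,b$. For nonempty $S\subseteq[K]$, put

$$
c_S=P_\pi(S\text{ is a tail of }\tau)-P_{\pi'}(S\text{ is a tail of }\tau).
$$

Both distributions are optimal on $C_\pi\cap C_{\pi'}$. By (1),

$$
\sum_{S\ne\emptyset}c_S\log w(S)=0 \tag{7}
$$

on a nonempty relatively open subset of the hyperplane $w_a=w_b$.

Group the sets into classes by identifying each set with its image under the exchange of $a$ and $b$. On the hyperplane, $w(S)$ is a linear form that depends only on the class of $S$. Distinct classes give nonproportional forms, with one exception: the classes of $\{a\}$ and $\{a,b\}$ give $w_a$ and $2w_a$.

Differentiate (7) with respect to $w$ in the direction $(1,\dots,1)$, which lies in the hyperplane. This gives

$$
\sum_{S\ne\emptyset}\frac{c_S|S|}{w(S)}=0.
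$$

The identity holds on a relatively open set, so it is an identity of rational functions on the hyperplane. Poles along nonproportional linear forms cannot cancel. Hence the coefficients $c_S$ sum to zero within each nonexceptional class, and

$$
c_{\{a\}}+c_{\{b\}}+c_{\{a,b\}}=0.
$$

Substituting into (7) leaves $c_{\{a,b\}}\log2=0$. So the coefficients sum to zero within the two exceptional classes as well.

Thus the class of $T_k(\tau)$ has the same distribution under $P_\pi$ and $P_{\pi'}$. If $a,b$ are both inside $A$ or both outside it, this class determines $|T_k(\tau)\cap A|$. Any two rankings with tail $A$ are connected by adjacent swaps of these two kinds. ∎

**Proof of Theorem 1.** Put $I=A\cap S$. Choose $\pi'$ with tails $I$ and $S$, and choose $\pi''$ with tails $I$ and $A$. Then

$$
\begin{aligned}
m(S)&\le P_{\pi'}\big(I\subseteq T_k(\tau)\big)\\
&=P_{\pi''}\big(I\subseteq T_k(\tau)\big)\\
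&\le P_{\pi''}\big(|T_k(\tau)\cap A|\ge|I|\big)\\
&=P_\pi\big(|T_k(\tau)\cap A|\ge|I|\big).
\end{aligned}
$$

The two equalities apply Lemma 1 to $I$ and to $A$, respectively. This proves (3).

Now suppose $\delta_\sigma\in\mathcal U$. In the interior of $C_\sigma$, the ranking $\sigma$ uniquely maximizes the loss, so $P_\sigma=\delta_\sigma$. Therefore $m(T_k(\sigma))=1$ for every $k$. Applying (3) to all $k$ and all tails $A$ of $\pi$ proves the last claim. ∎

**Proof of Corollary 1.** The given set is sortable exactly when $\Delta(\mathcal A)$ is. If it is sortable, Theorem 1 shows that any atom of the worst-case distribution for $\Delta(\mathcal A)$ dominates all of $\mathcal A$. Conversely, by (2), a $\pi$-dominant member of $\mathcal A$ maximizes the loss over $\mathcal A$ throughout $C_\pi$. ∎

## Appendix C: Full Proof of the Overlap Formula (Theorem 2)

**The algorithm optimizes every stage.** After step $i$, the heap contains the $\min(r,i)$ highest candidates among $\sigma^\star_1,\dots,\sigma^\star_i$. Let $Q_i$ be the union of the heap and $T_{K-i}(\sigma^\star)$. We claim that the set $U_i$ of unplaced candidates consists of the $K-i$ highest members of $Q_i$.

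This holds for $i=0$. In step $i$, the set $Q_{i-1}$ loses only the element removed from the heap, if there is one. If this element belongs to $U_{i-1}$, placing it preserves the claim. Otherwise, $U_{i-1}$ consists of the $K-i+1$ highest members of $Q_i$, and placing its lowest member preserves the claim.

It follows that $T_k(\tau^{(r)})=U_{K-k}$ has at most $r$ members outside $T_k(\sigma^\star)$. It also has the largest weight among $k$-sets with this property. Indeed, replace the outside members of any such set by equally many of the highest outside candidates. This does not reduce the weight, and it produces a subset of $Q_{K-k}$. Therefore

$$
\phi(r):=\max_{\tau:\,d_{\rm ov}(\sigma^\star,\tau)\le r}\ell(g,\tau)=\ell(g,\tau^{(r)}).
$$

**The gains diminish.** Fix $k$. Let $a_1\ge a_2\ge\cdots$ be the weights outside $T_k(\sigma^\star)$, and let $b_1\le b_2\le\cdots$ be those inside. The best exchange of exactly $s$ candidates changes the tail weight by $\sum_{j\le s}(a_j-b_j)$. The differences $a_j-b_j$ are nonincreasing, so

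$$
w(T_k(\tau^{(r)}))=w(T_k(\sigma^\star))+\sum_{j\le\min(r,k,K-k)}(a_j-b_j)_+.
$$

This is a positive, nondecreasing, concave sequence in $r$. Its logarithm is also nondecreasing and concave, and so is $\phi$. Extend $\phi$ linearly between consecutive integers. For $P\in\mathcal W_{\rm ov}(\rho)$, Jensen's inequality gives

$$
\mathbb E_P\,\ell(g,\tau)\le\mathbb E_P\,\phi\big(d_{\rm ov}(\sigma^\star,\tau)\big)\le\phi(\rho).
$$

The mixture in (4) is feasible and attains this value. It depends only on the sorted order, and the argument allows any order within ties. Hence the ball is sortable.

**Running time and size.** The algorithm uses one sort and $O(K)$ heap operations. A pointer that advances through the sorted list finds the lowest unplaced candidates in $O(K)$ total time. Cumulative sums evaluate (1) in $O(K)$ operations.

Finally, for $g\in[0,R]^K$ and $k<K$,

$$
\log\frac{w(T_k(\tau))}{w(T_k(\sigma^\star))}\le\frac{(e^R-1)\,d_{\rm ov}(\sigma^\star,\tau)}{k}.
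$$

Summing over $k$ and taking expectations proves the upper bound in (5). The lower bound holds because $\delta_{\sigma^\star}$ is feasible. ∎

## Appendix D: General Lower Bounds: Full Proofs

**Proof of Theorem 3(a).** Fix $k$. Write $S=T_k(\sigma^\star)$ and

$$
S'=T_k(\sigma^{[k]})=(S\setminus\{b\})\cup\{a\}.
$$

We first show that $m(S')\ge\rho$. Take the score vector $g^0=R\mathbf 1_{S'}$, which lies in $C_{\sigma^{[k]}}$. For $j\ne k$, the tail $T_j(\sigma^\star)=T_j(\sigma^{[k]})$ already has maximum weight. Among $k$-sets other than $S'$, the set $S$ has maximum weight. Thus every $\tau$ satisfies

$$
\ell(g^0,\tau)-\ell(g^0,\sigma^\star)\le\gamma_k(g^0)\,\mathbf 1\{T_k(\tau)=S'\}.
$$

Under $P_{\sigma^{[k]}}$, the left side has expectation at least $\rho\gamma_k(g^0)$, by the covering hypothesis. Since $\gamma_k(g^0)>0$, we obtain $m(S')\ge\rho$.

Now take any $g\in C_\pi$ and draw $\tau\sim P_\pi$. By Theorem 1, $\tau$ almost surely $\pi$-dominates $\sigma^\star$, so no stage of the loss decreases. Suppose that $\gamma_k(g)>0$, or equivalently $w_a>w_b$. For $t\in[w_b,w_a)$, the level set $A_t$ contains $a$ but not $b$. Hence (3), applied to $S'$, gives

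$$
P_\pi\big(|T_k(\tau)\cap A_t|\ge|S\cap A_t|+1\big)\ge\rho.
$$

Let $Z$ be the Lebesgue measure of the set of $t\in[w_b,w_a)$ for which this event occurs. Then

$$
0\le Z\le w_a-w_b,\qquad \mathbb EZ\ge\rho(w_a-w_b).
$$

By (2) and dominance, $w(T_k(\tau))\ge w(S)+Z$. A concave function lies above its chords, so

$$
\mathbb E\log\frac{w(T_k(\tau))}{w(S)}
\ge\frac{\mathbb EZ}{w_a-w_b}\log\frac{w(S')}{w(S)}
\ge\rho\gamma_k(g).
$$

Summing over the stages proves (6).

For equality, let $\mathcal A_{\rm odd}$ consist of the rankings obtained from $\sigma^\star$ by any subset of the adjacent swaps with odd index $k$. Define $\mathcal A_{\rm even}$ similarly. Within either family the swaps are disjoint and each changes only its own tail, so their effects on the loss add. For $\rho\le1/2$, take

$$
\mathcal U=(1-2\rho)\delta_{\sigma^\star}+\rho\Delta(\mathcal A_{\rm odd})+\rho\Delta(\mathcal A_{\rm even}).
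$$

This convex set contains $\delta_{\sigma^\star}$ and covers each adjacent swap at rate $\rho$. An optimal adversary makes the swaps with $\gamma_k(g)>0$, each of which is decided by one score comparison. Swaps with $\gamma_k(g)=0$ do not affect the loss. So the set is sortable and attains equality in (6). ∎

**Proof of Theorem 3(b).** Since $\mathcal U\subseteq\mathcal U_{\rm TV}(\rho)$, we can write $\mathcal U=(1-\rho)\delta_{\sigma^\star}+\rho\mathcal V$ for an ambiguity set $\mathcal V$. This set is sortable. It contains $\delta_\sigma$ whenever $\sigma$ differs from $\sigma^\star$ by at most one swap.

For each $k$, the set $T_k(\tau^{(1)})$ is the $k$-tail of some such $\sigma$. By Theorem 1, every atom of the worst-case distribution for $\mathcal V$ has $k$-tail weight at least $w(T_k(\tau^{(1)}))$, for all $k$. Thus $\ell_{\mathcal V}(g)\ge\ell(g,\tau^{(1)})$, and (4) gives the claim.

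The overlap ball satisfies the hypotheses because its minimum distance is one and every swap has distance one. ∎

**Proof of Corollary 2.** Starting from the last rank of $\sigma^\star$, assign the scores $0,R,0,R,\dots$. For odd $k<K$,

$$
\gamma_k(g)=\log\frac{w(S')}{w(S)}\ge\frac{e^R-1}{w(S')}\ge\frac{1-e^{-R}}k.
$$

The odd terms account for at least half of $H_{K-1}$, so (6) gives the lower bound. Dividing (5) by this bound gives $2e^R$.

For TV, assign score $R$ to the first $\lfloor K/2\rfloor$ candidates of $\sigma^\star$ and score zero to the rest. Sorting increases each stage $k\le\lfloor K/2\rfloor$ by $R$ and decreases no other stage. ∎

## Appendix E: Wasserstein Lower Bounds: Full Proofs

**Proof of Theorem 4.** By invariance, take $\sigma^\star$ to be the identity $\mathrm{id}$. If $\rho<d_{\min}$, every $P\in\mathcal W_d(\rho)$ has $P(\mathrm{id})\ge1-\rho/d_{\min}$. Consequently,

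$$
\mathcal W_d(\rho)=\Big(1-\frac\rho{d_{\min}}\Big)\delta_{\mathrm{id}}+\frac\rho{d_{\min}}\mathcal W_d(d_{\min}),
$$

and $\mathcal W_d(d_{\min})$ is sortable too. We may therefore assume $\rho=\bar\rho\ge d_{\min}$.

**Step 1: $\mathcal B$ is a flag matroid.** Each $P_\pi$ has mean distance at most $\rho$ from $\mathrm{id}$, so it has an atom in $\mathcal B$. Every point mass on $\mathcal B$ is feasible. By Theorem 1, every atom of $P_\pi$ therefore $\pi$-dominates all of $\mathcal B$.

**Step 2: $\mathcal B$ contains all adjacent swaps.** Let

$$
\mathcal C=\{\pi\ne\mathrm{id}:P_\pi(\mathrm{id})>0\}.
$$

Suppose $\pi\in\mathcal C$, and let $\pi'\ne\mathrm{id}$ differ from $\pi$ by an adjacent swap. Choose $g\in C_\pi\cap C_{\pi'}$ with exactly one tied pair. The only unconstrained maximizers of $\ell(g,\cdot)$ are then $\pi$ and $\pi'$.

By linear programming duality, there is $\lambda\ge0$ such that every atom of every optimal distribution at $g$ maximizes

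$$
\ell(g,\tau)-\lambda d(\mathrm{id},\tau).
$$

The identity is such an atom but is not an unconstrained maximizer, so $\lambda>0$.

Let $\tau\in\mathcal B$ be an atom of $P_{\pi'}$. Since the identity is an atom of $P_\pi$, Step 1 gives $\ell(g,\tau)\le\ell(g,\mathrm{id})$. On the other hand,

$$
\ell(g,\tau)-\lambda d(\mathrm{id},\tau)=\ell(g,\mathrm{id}).
$$

Thus $\tau=\mathrm{id}$, and $\pi'\in\mathcal C$.

The adjacent-swap graph remains connected after deleting the identity, because a finite connected vertex-transitive graph has no cut vertex. Hence $\mathcal C$ is empty or contains every nonidentity ranking. But $\mathcal B$ contains some $\sigma\ne\mathrm{id}$, and $P_\sigma=\delta_\sigma$. So $\mathcal C$ is empty.

Now let $\pi$ be an adjacent swap of the identity. A ranking that $\pi$-dominates the identity must have every tail that $\pi$ and the identity share. It is therefore $\pi$ or the identity. Since $\mathcal C$ is empty, $P_\pi=\delta_\pi$, and so $\pi\in\mathcal B$.

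**Step 3: $\mathcal B$ contains larger local moves.** We use two closure properties.

- *Inversion.* If $\sigma\in\mathcal B$, then $\sigma^{-1}\in\mathcal B$, by symmetry and invariance of $d$.
- *Splicing.* If each tail of $\sigma$ is a tail of some member of $\mathcal B$, then $\sigma\in\mathcal B$. Indeed, a $\sigma$-dominant member of $\mathcal B$ must have all these tails.

Describe a rearrangement of consecutive ranks by its pattern, with all other ranks fixed. In a window of length three, $\mathcal B$ contains $123$, $213$ and $132$. Consider a $321$-dominant member of $\mathcal B$. It fixes all ranks outside the window, because it dominates the identity. It does not start with $1$, because it dominates $213$. It does not end with $3$, because it dominates $132$. Its pattern is therefore $231$, $312$ or $321$.

By inversion, $\mathcal B$ contains either $321$ or both $231$ and $312$. In either case, each symbol occurs first in some member and last in some member. Splicing then gives all six patterns, which proves (a).

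In a window of length four, the proper tails of $3142$ are $\{2\}$, $\{2,4\}$ and $\{1,2,4\}$. These are tails of $1342$, $1324$ and $3124$, respectively, all of which lie in $\mathcal B$. Thus $3142\in\mathcal B$, and its inverse $2413$ lies in $\mathcal B$ as well.

**Step 4: every ranking is reached in $\lfloor K/2\rfloor$ moves.** Fix a target $\pi$. By invariance, the ball of radius $\rho$ around any $\sigma$ is $\sigma\mathcal B$. It is a flag matroid and permits the same rearrangements of ranks. Start with $\sigma^0=\mathrm{id}$, and let $\sigma^{t+1}$ be a $\pi$-dominant member of $\sigma^t\mathcal B$.

Fix a tail $A$ of $\pi$, of size $j$. Encode a ranking as a binary word, writing $1$ for the members of $A$. Number its ones from the right by $u=1,\dots,j$, and its zeros from the left by $v=1,\dots,K-j$. Call $(u,v)$ *resolved* if the $u$-th one comes after the $v$-th zero. Equivalently, the tail of size $u+K-j-v$ contains at least $u$ ones. Passing to a $\pi$-dominating ranking therefore preserves every resolved pair.

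We claim that all pairs with $u+v\le2t+1$ are resolved in $\sigma^t$. This is vacuous for $t=0$. Assume it for $t$, and consider an unresolved pair with $u+v\le2t+3$. Look at the segment that runs from the $u$-th one to the $v$-th zero.

Any other one in this segment has an index $u'<u$, and $(u',v)$ is unresolved. The induction hypothesis forces $u'=u-1$. Similarly, the only other possible zero has index $v-1$. If both occur, that zero precedes that one, because $(u-1,v-1)$ is resolved. The segment is therefore one of

$$
10,\qquad110,\qquad100,\qquad1010.
$$

Steps 2 and 3 provide a move in $\mathcal B$ that puts the zeros of this segment before its ones. For $1010$, the move is $2413$. So some member of $\sigma^t\mathcal B$ resolves $(u,v)$, and hence $\sigma^{t+1}$ does too. This proves the claim.

For $t=\lfloor K/2\rfloor$, every pair satisfies $u+v\le K\le2t+1$. Thus $A$ is a tail of $\sigma^t$. This holds for every tail of $\pi$, so $\sigma^t=\pi$. The triangle inequality and invariance prove (b).

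**Step 5: arbitrary swaps.** Under the hypothesis of (c), whenever $T_k(\sigma^t)\ne T_k(\pi)$, a permitted swap increases their intersection by one. By dominance, $\sigma^{t+1}$ makes at least this much progress for every $k$ simultaneously. The sequence therefore reaches $\pi$ within $d_{\rm ov}(\mathrm{id},\pi)$ moves, which proves (c).

The equality statement follows from Theorem 2. ∎

**Proof of Corollary 3.** An adjacent swap gives $\alpha d_{\min}\le1$. A reversal, together with Theorem 4(b), gives $\binom K2\le\beta\lfloor K/2\rfloor d_{\min}$. Hence

$$
\frac\beta\alpha\ge\frac{\binom K2}{\lfloor K/2\rfloor}\ge K-1.
$$

For the converse, each adjacent swap has overlap distance one, so $d_{\rm ov}\le d_{\rm Ken}$. The inequality of Diaconis and Graham (1977) states that $d_{\rm Ken}$ is at most the sum of the absolute rank displacements. Counting the cuts that each candidate crosses shows that this sum equals

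$$
2\sum_{k=1}^{K-1}|T_k(\sigma)\setminus T_k(\tau)|\le2(K-1)\,d_{\rm ov}(\sigma,\tau).\qquad∎
$$

## Appendix F: Offline Theory: Full Proof of Proposition 1

Each PL loss is convex in $\theta$. Its gradient is a sum of $K$ differences between a weighted mean of features and a single feature, so its norm is at most $2KB_\psi$. The overlap-robust loss is a maximum of mixtures of these losses and is therefore convex. Differentiating the active mixture in (4), with its rankings held fixed, gives a subgradient with the same norm bound.

For a domain of diameter $2B$ and step size $\eta$, the standard projected subgradient inequality bounds the expected suboptimality of the averaged iterate by

$$
\frac{(2B)^2}{2\eta n}+\frac{\eta(2KB_\psi)^2}{2}.
$$

Taking $\eta=B/(KB_\psi\sqrt n)$ gives the first bound. The second follows from (5).

For the TV example, let $K=2q$, $\Theta=[-1,1]$ and $\theta_{\rm ref}=0$. Use one list in which $q$ candidates have feature $1$ and the other $q$ have feature $0$. A ranking that places the first group on top has loss

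$$
h(\theta)=\log q!+\sum_{i=1}^q\log(i+qe^{-\theta}).
$$

The opposite grouping has loss $h(-\theta)$. Direct differentiation gives $h'(0)\le-K/4$ and $0<h''\le K/8$.

Let the first grouping be observed with probability $p=1/(2(1-\rho))$, and the second otherwise. Since the TV adversary may choose the second grouping,

$$
J_{\rm TV}(\theta)\ge\tfrac12\big(h(\theta)+h(-\theta)\big),
$$

with equality at zero. By strict convexity, zero is the unique minimizer of $J_{\rm TV}$. However,

$$
J_{\rm nom}'(0)=(2p-1)h'(0)\le-\frac{\rho K}4,\qquad J_{\rm nom}''\le\frac K8.
$$

Since $2\rho\in\Theta$, Taylor's theorem yields

$$
J_{\rm nom}(0)-J_{\rm nom}(2\rho)\ge\frac{\rho^2K}2-\frac{\rho^2K}4=\frac{\rho^2K}4.\qquad∎
$$
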